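\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}

\title{Nestedness in semi-discrete variational problems without duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the minimization of an optimal transport cost plus a congestion term over
probability measures on a finite subset of the line. Abdul Halim, Omarov and Pass found a
condition on the data under which the minimizer is discretely nested. We prove their theorem
by comparing the minimizer with a single competitor, obtained by moving mass from one atom to
another. The proof uses no Kantorovich potential, no optimality condition and no theorem of
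optimal transport. We also give a short induction proving the monotonicity on which the
convergence of their bisection algorithm rests.
\end{abstract}

\maketitle

\section{Introduction}
When a population $\mu$ of agents chooses among strategies in a set $Y$, and crowded
strategies are penalized, the equilibrium distribution of choices can often be found by solving
\begin{equation}\label{problem}
\min_{\nu\in\mathcal P(Y)}\left\{\mathcal W_c(\mu,\nu)+\mathcal F(\nu)\right\}.
\end{equation}
Here $\mathcal W_c$ is an optimal transport cost and $\mathcal F$ measures congestion.
Cournot--Nash equilibria arise in this way \cite{BC}. For finite $Y$, the same minimization
describes transport with queues \cite{CJP} or with storage fees \cite{BK}.

If $Y$ is one-dimensional, the transport problem can be solved almost explicitly under the
\emph{nestedness} condition of Chiappori, McCann and Pass \cite{CMP}, which Abdul Halim and
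Pass adapted to finite $Y$ \cite{AP}. This condition involves $\nu$, the unknown in
\eqref{problem}, so one needs hypotheses on the data alone which imply it. Nenna and Pass
found such hypotheses when $Y$ is an interval \cite[Theorem 11]{NP}. The corresponding theorem
for finite $Y$ is the main structural result of Abdul Halim, Omarov and Pass
\cite[Theorem 3.2]{AOP}.\footnote{All numbering and comments refer to the arXiv version of
\cite{AOP}; we have not compared it with the journal text.}

In both papers, a short comparison of masses reduces the theorem to a lower bound on the
minimizer, and this bound is drawn from three outside results. The first is the existence of
an optimal potential $v$ in Kantorovich duality. The second is the optimality condition
$v_i+f'(\nu_i)=C$ of Blanchet and Carlier \cite{BC}, where $f$ is the congestion function;
it includes the fact that no weight $\nu_i$ vanishes. The third is the Lipschitz estimate for
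potentials \cite{McCann}.

Our aim is to prove \cite[Theorem 3.2]{AOP} without any of the three. We replace them by a
comparison principle: if weights $p_1,\dots,p_N$ of total mass at most one make $y_i$ a best
choice for every agent, then $\nu_i\ge p_i$. Indeed, if $\nu_i<p_i$, then $\nu_j>p_j$ for
some $j$, and moving mass from $y_j$ to $y_i$ lowers the objective. No limit is taken, the
plan being modified need not be optimal, and vanishing weights need no separate treatment.
One choice of $p$ then gives exactly the bound of \cite{AOP}.

Moving mass to build a competitor is a familiar device. Crippa, Jimenez and Pratelli reassign
shrinking balls of an optimal partition to derive the optimality condition for the problem
with queues \cite[Proposition 3.5]{CJP}, and related perturbations give maximum principles
for time-discrete Wasserstein gradient flows (see, for example, \cite{Agueh}). The point here
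is that the bound needed for nestedness follows from one such move, with no need to
characterize the minimizer first.

Section~\ref{sec:nested} contains the definitions and the comparison of masses, which we keep
from \cite{NP,AOP} and prove again. Section~\ref{sec:energy} contains the comparison
principle, the theorem and two examples. The whole proof consists of Lemma~\ref{criterion},
Proposition~\ref{comparison} and the few lines following Theorem~\ref{main}. In
Appendix~\ref{sec:convergence}, which the theorem does not use, we shorten the convergence
proof for the nested algorithm of \cite{AOP}.

\section{Optimal transport and nestedness}\label{sec:nested}

\subsection{Optimal transport}
Let $X\subset\mathbb R^d$ be bounded and open, let $\mu\in\mathcal P(X)$, and let
$Y=\{y_1,\dots,y_N\}\subset\mathbb R$. We write $\nu\in\mathcal P(Y)$ as
$\nu=\sum_j\nu_j\delta_{y_j}$. A transport plan from $\mu$ to $\nu$ is a family
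$\gamma=(\gamma_1,\dots,\gamma_N)$ of nonnegative measures on $X$ with $\sum_j\gamma_j=\mu$
and $\gamma_j(X)=\nu_j$, and
\[
\mathcal W_c(\mu,\nu)=\inf_\gamma\ \sum_{j=1}^N\int_X c(x,y_j)\,d\gamma_j(x).
\]
Of the cost we ask only what is needed to state the theorem: each $c(\cdot,y_j)$ is Borel
and $\mu$-integrable, so that $\mathcal W_c(\mu,\nu)$ is finite, and
\[
M_c:=\sup_{x\in X,\ j\ne l}\frac{|c(x,y_j)-c(x,y_l)|}{|y_j-y_l|}<\infty .
\]

\subsection{A criterion for discrete nestedness}
For $1\le i\le N-1$, put $g_i(x)=c(x,y_{i+1})-c(x,y_i)$ and
\[
X^N_\ge(y_i,k)=\{x\in X: g_i(x)\ge k\},\qquad X^N_>(y_i,k)=\{x\in X: g_i(x)>k\}.
\]
The mass $m_i(k):=\mu(X^N_\ge(y_i,k))$ is nonincreasing in $k$. As in \cite{AOP}, we assume
that the level sets of each $g_i$ are $\mu$-negligible. Then $m_i$ is continuous and, since
$g_i$ is bounded, takes every value in $[0,1]$. Given $\nu$, we may therefore choose
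\emph{splitting levels} $k^N(y_i)$ with
\[
m_i(k^N(y_i))=\nu_1+\dots+\nu_i .
\]
If they are not unique, our conclusions hold for every choice.

\begin{defn}[\cite{AP,AOP}]
The triple $(c,\mu,\nu)$ is \emph{discretely nested} if
\[
X^N_\ge(y_i,k^N(y_i))\subset X^N_>(y_{i+1},k^N(y_{i+1}))
\]
whenever $1\le i\le N-2$ and $\nu_{i+1}>0$.
\end{defn}

For $1\le i\le N-2$, the smallest superlevel set of $g_{i+1}$ containing $X^N_\ge(y_i,k)$ is
the one at level
\begin{equation}\label{kmax}
k_{\max}(y_i,k):=\sup\{k':X^N_\ge(y_i,k)\subset X^N_\ge(y_{i+1},k')\}
=\inf\{g_{i+1}(x):x\in X^N_\ge(y_i,k)\},
\end{equation}
where $\inf\emptyset=+\infty$. The mass between the two sets is the \emph{minimal mass
difference}
\[
D^{\min}_\mu(y_i,k)=\mu\left(X^N_\ge(y_{i+1},k_{\max}(y_i,k))\setminus X^N_\ge(y_i,k)\right).
\]
The following criterion is \cite[Corollary 2.5]{AOP}; it goes back to \cite[Theorem 3]{NP}.

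\begin{lem}\label{criterion}
If $\sup_k D^{\min}_\mu(y_i,k)<\nu_{i+1}$ for all $1\le i\le N-2$, then $(c,\mu,\nu)$ is
discretely nested.
\end{lem}

\begin{proof}
Let $k=k^N(y_i)$ and $K=k_{\max}(y_i,k)$. Then
\[
m_{i+1}(K)=m_i(k)+D^{\min}_\mu(y_i,k)<\nu_1+\dots+\nu_{i+1}=m_{i+1}(k^N(y_{i+1})),
\]
so $K>k^N(y_{i+1})$. Since $g_{i+1}\ge K$ on $X^N_\ge(y_i,k)$, the required inclusion follows.
\end{proof}

We record the estimate of \cite[Example 2.6]{AOP} for use in Section~\ref{sec:examples}.

\begin{exm}\label{square}
Let $\mu$ be uniform on $X=(0,1)^2$, and suppose that
$g_i(x)=\beta_i-\alpha_i(x_1+\theta_ix_2)$ with $\alpha_i>0$ and $\theta_i\le\theta_{i+1}$.
A superlevel set $\{x_1+\theta_ix_2\le r\}$ of $g_i$ lies in the superlevel set
$\{x_1+\theta_{i+1}x_2\le r+\theta_{i+1}-\theta_i\}$ of $g_{i+1}$. At height $x_2$, their
difference has length at most $(\theta_{i+1}-\theta_i)(1-x_2)$. Integrating in $x_2$ gives
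\[
\sup_k D^{\min}_\mu(y_i,k)\le\tfrac12(\theta_{i+1}-\theta_i).
\]
\end{exm}

\section{Internal energy}\label{sec:energy}
Let $f:[0,\infty)\to\mathbb R$ be strictly convex, superlinear and of class $C^1$ on
$(0,\infty)$, with $f'(s)\to-\infty$ as $s\to0^+$. We study \eqref{problem}
with\footnote{In \cite{AOP} the energy is printed as $\sum_jf(\nu_j)\nu_j$. The extra factor
is a misprint: the optimality condition, proofs and algorithms there, like the model in
\cite{NP}, are those of $\sum_jf(\nu_j)$.}
\[
\mathcal F(\nu)=\sum_{j=1}^Nf(\nu_j).
\]
The derivative $f'$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$. Hence, for
each vector $v\in\mathbb R^N$, the function $s\mapsto\sum_j(f')^{-1}(s-v_j)$ has an inverse
$J_v:(0,\infty)\to\mathbb R$.

\subsection{Discrete nestedness of minimizers}
We begin with the comparison principle.

\begin{prop}\label{comparison}
Fix $i$. Suppose that $p_1,\dots,p_N>0$ satisfy $\sum_jp_j\le1$ and
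\begin{equation}\label{barrier}
c(x,y_i)+f'(p_i)\le c(x,y_j)+f'(p_j)\qquad\text{for all $x\in X$ and all $j$.}
\end{equation}
Then every minimizer $\nu$ of \eqref{problem} has $\nu_i\ge p_i$.
\end{prop}

\begin{proof}
Suppose that $\nu_i<p_i$. As $\nu$ has mass one, $\nu_j>p_j$ for some $j$. Put
\[
t=\min\{p_i-\nu_i,\ \nu_j-p_j\}\in(0,\nu_j),\qquad
\tilde\nu=\nu+t\delta_{y_i}-t\delta_{y_j}.
\]
Any plan $\gamma$ from $\mu$ to $\nu$ becomes a plan from $\mu$ to $\tilde\nu$ if the measure
$(t/\nu_j)\gamma_j$, of mass $t$, is taken from $\gamma_j$ and added to $\gamma_i$. By
\eqref{barrier}, this costs at most $f'(p_j)-f'(p_i)$ per unit of mass, so
\[
\mathcal W_c(\mu,\tilde\nu)-\mathcal W_c(\mu,\nu)\le tf'(p_j)-tf'(p_i).
\]
Since $f$ is strictly convex, $\nu_i+t\le p_i$ and $\nu_j-t\ge p_j$, we also have
\[
\mathcal F(\tilde\nu)-\mathcal F(\nu)<tf'(\nu_i+t)-tf'(\nu_j-t)\le tf'(p_i)-tf'(p_j).
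\]
The sum of these two inequalities contradicts the minimality of $\nu$.
\end{proof}

The theorem now follows from the triangle inequality.

\begin{thm}[{\cite[Theorem 3.2]{AOP}}]\label{main}
Let $\rho\in\mathbb R^N$ have components $\rho_j=M_c|y_j-y_1|$. If
\begin{equation}\label{hypothesis}
\sup_{k\in\mathbb R}D^{\min}_\mu(y_i,k)<(f')^{-1}\big(J_{-\rho}(1)-\rho_{i+1}\big)
\qquad\text{for all }1\le i\le N-2,
\end{equation}
then $(c,\mu,\nu)$ is discretely nested for every minimizer $\nu$ of \eqref{problem}.
\end{thm}

\begin{proof}
Let $a=J_{-\rho}(1)$, so that $\sum_j(f')^{-1}(a+\rho_j)=1$. Given $1\le i\le N$, take
\[
p_i=(f')^{-1}(a-\rho_i),\qquad p_j=(f')^{-1}(a+\rho_j)\quad\text{for }j\ne i.
\]
Then $\sum_jp_j\le1$, and for $j\ne i$,
\[
c(x,y_i)-c(x,y_j)\le M_c|y_i-y_j|\le\rho_i+\rho_j=f'(p_j)-f'(p_i).
\]
Proposition~\ref{comparison} gives
\begin{equation}\label{lower}
\nu_i\ge(f')^{-1}\big(J_{-\rho}(1)-\rho_i\big)>0\qquad\text{for all }1\le i\le N.
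\end{equation}
By \eqref{hypothesis} and \eqref{lower}, Lemma~\ref{criterion} applies.
\end{proof}

\subsection{Examples}\label{sec:examples}
Other choices of $p$ can give better thresholds. In both examples below, $\mu$ is uniform on
$(0,1)^2$ and $f(s)=s\ln s$, so that \eqref{barrier} reads
$c(x,y_i)-c(x,y_j)\le\ln(p_j/p_i)$.

\begin{exm}
Let $y_i=i/N$ and $c(x,y)=-x_1y-x_2y^2/A$ with $A>0$. Example~\ref{square}, with
$\theta_i=(y_i+y_{i+1})/A$, gives $\sup_kD^{\min}_\mu(y_i,k)\le1/(AN)$. Since
$-1-1/A\le c\le0$, Proposition~\ref{comparison} applies with $p_i=e^{-1-1/A}/N$ and $p_j=1/N$
for $j\ne i$. By Lemma~\ref{criterion}, the minimizer is discretely nested for every $N$ as
soon as $A>e^{1+1/A}$, and in particular for $A\ge4$. The range given in
\cite[Example 3.3]{AOP} is $A>e^2$.
\end{exm}

In \cite[Theorem 3.2]{AOP}, the subscript $-\rho$ in \eqref{hypothesis} is written
$-M_c|y_{i+1}-y_1|$. We have read it as a vector, whose index is summed over in the
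definition of $J$. This is how it enters the proof of \cite[Proposition 3.1]{AOP}, and it
matches \cite[Theorem 11]{NP}. In \cite[Example 3.3]{AOP} the subscript is instead treated as
a constant. The next example shows that the theorem would be false if read in that way.

\begin{exm}
Let $(y_1,y_2,y_3)=(0,1,100)$ and define $c$ by
\[
c(x,y_1)=0,\qquad g_1(x)=-x_1/10,\qquad g_2(x)=-3-x_1-x_2/2 .
\]
Then $M_c=1/10$, and $\sup_kD^{\min}_\mu(y_1,k)\le1/4$ by Example~\ref{square}. With the
constant subscript $-\rho_2$, the right side of \eqref{hypothesis} would be $e^{-1/5}/3>1/4$,
so the hypothesis would hold.

However, $-3<-\ln8$, so Proposition~\ref{comparison} with $i=3$ and
$p=(\frac1{10},\frac1{10},\frac8{10})$ gives $\nu_1+\nu_2\le1/5$. Both weights are positive
by \eqref{lower}. The set $X^N_\ge(y_1,k^N(y_1))$ is the strip $\{x_1\le\nu_1\}$, and any
superlevel set of $g_2$ containing this strip contains the triangle $\{x_1+x_2/2\le1/2\}$, of
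mass $1/4>\nu_1+\nu_2$. Thus the minimizer is not discretely nested.
\end{exm}

\appendix
\section{Convergence of the nested algorithm}\label{sec:convergence}
The algorithm of \cite[Appendix B]{AOP} applies bisection to an error function $h$, which can
be written as follows. Given $C\in\mathbb R$, start from $v_1=0$ and $t_1=(f')^{-1}(C)$. For
$i=1,\dots,N-1$, stop and set $h(C)=-\infty$ if $t_i>1$. Otherwise choose $\bar k_i$ with
$m_i(\bar k_i)=t_i$, and put
\begin{equation}\label{recursion}
\begin{aligned}
k_i&=\min\{\bar k_i,\ k_{\max}(y_{i-1},k_{i-1})\}\qquad(k_1=\bar k_1),\\
v_{i+1}&=v_i+k_i,\\
t_{i+1}&=m_i(k_i)+(f')^{-1}(C-v_{i+1}).
\end{aligned}
\end{equation}
If all the steps are completed, set $h(C)=1-t_N$. The sets $X^N_\ge(y_i,k_i)$ then increase
with $i$ and cut $X$ into $N$ cells, whose masses are denoted $\nu^C_1,\dots,\nu^C_N$.

The proof of \cite[Lemma B.2]{AOP} shows that each $k_i$ decreases \emph{strictly} with $C$,
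which requires finding and analyzing a contact point of two level sets. Weak monotonicity of
$k_i$ is enough, because the last term in \eqref{recursion} supplies the strict inequality.

\begin{lem}\label{monotone}
If $C<C'$ and $h(C')>-\infty$, then $h(C)>h(C')$.
\end{lem}

\begin{proof}
Use primes for the quantities computed from $C'$. We show by induction on $i$ that $t_i$ is
defined, that $t_i<t_i'$, and that $k_j\ge k_j'$ for all $j<i$. This is clear for $i=1$.
Suppose it holds for some $i<N$. Then $t_i<t_i'\le1$, so step $i$ is carried out, and
$\bar k_i>\bar k_i'$ because $m_i$ is nonincreasing. By \eqref{kmax}, $k_{\max}$ is
nondecreasing in its second argument, so $k_i\ge k_i'$. Hence $m_i(k_i)\le m_i(k_i')$ and
$C-v_{i+1}<C'-v_{i+1}'$, which gives $t_{i+1}<t_{i+1}'$. The case $i=N$ is the assertion.
\end{proof}

It remains to see that a nested minimizer gives a zero of $h$, as in
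\cite[Proposition B.5]{AOP}. For this step only, we assume:
\begin{enumerate}
\item[(H1)] each $g_i$ is of class $C^1$, with nowhere vanishing gradient;
\item[(H2)] $X$ is connected, and $\mu$ charges every nonempty open subset of $X$.
\end{enumerate}
The first is a standing hypothesis of \cite{AOP}. The second is the setting of \cite{AP}. It
is not stated in \cite{AOP}, but the proof there infers equality of levels from equality of
masses, which needs an assumption of this kind. Under (H1) and (H2), the range of $g_i$ is an
interval containing every $k$ with $0<m_i(k)<1$. If $k<k'$ are two such levels, then
$\{k<g_i<k'\}$ is open and nonempty, so $m_i(k)>m_i(k')$. Thus $m_i$ takes each value in
$(0,1)$ exactly once.

\begin{prop}\label{root}
Assume \textup{(H1)} and \textup{(H2)}. Let $\nu$ minimize \eqref{problem}, and suppose that
$(c,\mu,\nu)$ is discretely nested. Then $C^*=f'(\nu_1)$ satisfies $h(C^*)=0$ and
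$\nu^{C^*}=\nu$.
\end{prop}

\begin{proof}
All weights are positive by \eqref{lower}. Write $\kappa_i=k^N(y_i)$ and
$w_i=\sum_{j<i}\kappa_j$. Let $E_i=X^N_\ge(y_i,\kappa_i)$, with $E_0=\emptyset$ and $E_N=X$.
These sets increase, so the cells $X_i=E_i\setminus E_{i-1}$ partition $X$ and have masses
$\nu_i$. For $x\in X_i$, the sequence $j\mapsto c(x,y_j)-w_j$ has increments
$g_j(x)-\kappa_j$, which are negative for $j<i$ and nonnegative for $j\ge i$. It is therefore
smallest at $j=i$. Subtracting $w_j$ from $c(\cdot,y_j)$ changes the cost of all plans from
$\mu$ to $\nu$ by the same constant, so the plan sending each $X_i$ to $y_i$ is optimal.

We now vary this plan locally, as in \cite[Proposition 3.5]{CJP}. Fix $i<N$ and choose
$z\in X$ with $g_i(z)=\kappa_i$. Nestedness gives $g_{i+1}(z)>\kappa_{i+1}$ if $i\le N-2$,
and $g_{i-1}(z)<\kappa_{i-1}$ if $i\ge2$. Hence every small ball $B$ centered at $z$ lies in
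$X_i\cup X_{i+1}$. By (H1) and (H2), it meets both cells in positive mass. Reassigning
$B\cap X_i$, of mass $t$, to $y_{i+1}$ cannot lower the objective, so
\[
0\le\int_{B\cap X_i}g_i\,d\mu+f(\nu_i-t)-f(\nu_i)+f(\nu_{i+1}+t)-f(\nu_{i+1}).
\]
Divide by $t$ and shrink $B$, noting that $t\to\mu(\{z\})=0$. This gives
$f'(\nu_i)-f'(\nu_{i+1})\le\kappa_i$. Reassigning $B\cap X_{i+1}$ to $y_i$ gives the opposite
inequality. Summing the resulting equalities, we obtain $\nu_i=(f')^{-1}(C^*-w_i)$ for
all $i$.

Finally, run \eqref{recursion} with $C=C^*$. We claim that $t_i=\nu_1+\dots+\nu_i$ and that
$k_j=\kappa_j$ for $j<i$. This holds for $i=1$. If it holds for some $i<N$, then
$\bar k_i=\kappa_i$ by uniqueness of the level. For $i\ge2$, nestedness gives
$\kappa_i\le k_{\max}(y_{i-1},\kappa_{i-1})$. So $k_i=\kappa_i$, $v_{i+1}=w_{i+1}$ and
$t_{i+1}=t_i+\nu_{i+1}$, proving the claim. Thus $t_N=1$, and the cells produced are the
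$X_i$.
\end{proof}

Under the hypotheses of Proposition~\ref{root}, Lemma~\ref{monotone} shows that $h$ is
positive to the left of $C^*$ and negative, possibly $-\infty$, to its right. By
\eqref{lower}, $C^*$ lies in $[J_{-\rho}(1),f'(1)]$. Bisection on this interval therefore
converges to $C^*$, where the recursion returns the minimizer.

\end{document}
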